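\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\TT}{\bm T}
\newcommand{\ZZ}{\bm Z}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[The Split-Douglas-Rachford operator is nonexpansive]
{The Split-Douglas-Rachford operator is nonexpansive:\\ a short proof of weak convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence theorem of Brice\~no-Arias and Rold\'an for the Split-Douglas-Rachford algorithm, in arbitrary real Hilbert spaces and with critical preconditioners allowed. One step of the algorithm is a nonexpansive operator on the whole primal-dual space, for an equivalent Hilbert norm. A one-line identity shows that the increments are square summable, and weak convergence then follows from Opial's theorem on nonexpansive iterations, whose proof is included. The argument needs no degenerate metric, no corrected Lyapunov function, and no result on sums or graph closedness of maximally monotone operators. Svaiter's theorem on the Douglas-Rachford shadow sequence is obtained as a corollary.
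\end{abstract}

\maketitle

\section{Introduction}
This note concerns the convergence analysis of a splitting method for the following problem.

\begin{pro}\label{prob}
Given real Hilbert spaces $\H$ and $\G$, maximally monotone operators $A\colon\H\to2^{\H}$ and $B\colon\G\to2^{\G}$, and a bounded linear operator $L\colon\H\to\G$, find a point of the Kuhn-Tucker set
\begin{equation}\label{e:Z}
\ZZ=\big\{(x,u)\in\H\times\G \;\big|\; 0\in Ax+L^*u,\ \ 0\in B^{-1}u-Lx\big\},
\end{equation}
under the standing assumption $\ZZ\neq\varnothing$.
\end{pro}

For $L=\id$, the classical method is the Douglas-Rachford splitting (DRS) with step-size $\tau>0$,
\begin{equation}\label{e:DRS}
(\forall n\in\N)\quad s_{n+1}=J_{\tau B}(2J_{\tau A}s_n-s_n)+s_n-J_{\tau A}s_n,
\end{equation}
where $J_M=(\id+M)^{-1}$. Lions and Mercier \cite{LM} showed that $(s_n)_{n\in\N}$ converges weakly. Solutions, however, are approximated by the shadow sequence $(J_{\tau A}s_n)_{n\in\N}$, and resolvents need not be weakly continuous. The weak convergence of this sequence is a theorem of Svaiter \cite{Sv11}; later proofs are in \cite{Ba13,BM17,Sv19}.

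For general $L$, the primal-dual splitting (PDS) of \cite{CP,Co13,Vu}, preconditioned as in \cite{CV,PC} by strongly monotone self-adjoint linear operators $\varUpsilon$ and $\Sigma$, reads
\begin{equation}\label{e:PDS}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
p_{n+1}=J_{\varUpsilon A}(p_n-\varUpsilon L^*q_n)\\
q_{n+1}=J_{\Sigma B^{-1}}\big(q_n+\Sigma L(2p_{n+1}-p_n)\big).
\end{array}
\right.
\end{equation}
Following \cite{HY}, it is usually viewed as a proximal point method for $\bm M$ in the metric of $\bm V$, where
\begin{equation}\label{e:MV}
\bm M\colon(x,u)\mapsto(Ax+L^*u)\times(B^{-1}u-Lx),\qquad
\bm V\colon(x,u)\mapsto(\varUpsilon^{-1}x-L^*u,\Sigma^{-1}u-Lx).
\end{equation}
This settles the case $\|\Sigma^{1/2}L\varUpsilon^{1/2}\|<1$. In the critical case $\|\Sigma^{1/2}L\varUpsilon^{1/2}\|=1$, which contains DRS, $\bm V$ no longer defines an equivalent norm. Condat \cite{Co13} handled critical step-sizes for optimization problems in finite dimensions. Brice\~no-Arias and Rold\'an \cite{BR} treated the general case by means of the following method.

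\begin{algo}[Split-Douglas-Rachford (SDR) \cite{BR}]\label{alg}
With the data of Problem~\ref{prob}, choose strongly monotone self-adjoint linear operators $\varUpsilon\colon\H\to\H$ and $\Sigma\colon\G\to\G$ for which $U=\varUpsilon^{-1}-L^*\Sigma L$ is monotone. Starting from any $(x_0,u_0)\in\H\times\G$, iterate
\begin{equation}\label{e:SDR}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
v_n=\Sigma(\id-J_{\Sigma^{-1}B})(Lx_n+\Sigma^{-1}u_n)\\
z_n=x_n-\varUpsilon L^*v_n\\
x_{n+1}=J_{\varUpsilon A}z_n\\
u_{n+1}=v_n+\Sigma L(x_{n+1}-x_n).
\end{array}
\right.
\end{equation}
\end{algo}

Their main result \cite[Theorem~3.3]{BR} states that $((x_n,u_n))_{n\in\N}$ has square summable increments and converges weakly to a point of $\ZZ$. Its proof builds a Lyapunov function from two consecutive iterates and identifies weak cluster points through the maximal monotonicity of $\bm M$. Two other routes to the critical case are known. One rewrites PDS as DRS in a larger space \cite{OV} and invokes the convergence theory of DRS, including Svaiter's theorem; see \cite{CKCH}. The other, which is the simplest earlier argument known to us, is the degenerate proximal point analysis of Bredies, Chenchene, Lorenz, and Naldi \cite{BCLN}, extended to nonmonotone inclusions in \cite{Al}. It works in the seminorm of $\bm V$, returns to the norm through the Lipschitz continuity of $(\bm V+\bm M)^{-1}$, and again uses the maximality of $\bm M$. Step-sizes beyond the critical ones, which we do not consider, are studied in \cite{BUG,WCC}.

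Our proof rests on the observation that the operator $\TT\colon(x_n,u_n)\mapsto(x_{n+1},u_{n+1})$ is \emph{nonexpansive on all of $\H\times\G$} for an equivalent Hilbert norm, even in the critical case. Two restrictions of this property are known. The case where one of the two points lies in $\ZZ$ is \cite[Proposition~3.1(3) and Remark~3.2(2)]{BR}, which extends an inequality of \cite{Sv11}, and we use the norm of those papers. The case where $L=\id$, $\Sigma=\varUpsilon=\id$, and both points satisfy $-u\in Ax$ is due to Bauschke and Moursi \cite[Theorem~2.7(v)]{BM17}. Neither restriction can be applied at a weak cluster point about which nothing is yet known. The unrestricted inequality can, and it is no harder to prove. It makes the theorem an instance of Opial's theorem \cite{Op}. To our knowledge, this route has not been taken before.

Section~\ref{s:prelim} fixes the notation and proves Opial's theorem. Section~\ref{s:main} contains the convergence proof, a comparison with the earlier proofs, and the consequences for PDS and DRS.

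\section{Notations and Preliminaries}\label{s:prelim}
Our terminology is that of \cite{BC}. We write $\scal{\cdot}{\cdot}$ for scalar products, $\weak$ for weak convergence, and $\fix T$ for the set of fixed points of $T$. An operator is nonexpansive if it is $1$-Lipschitz. The space $\H\oplus\G$ is $\H\times\G$ with $\|(x,u)\|^2=\|x\|^2+\|u\|^2$. A sequence $(a_n)_{n\in\N}$ is square summable if $\sum_n\|a_n\|^2<+\infty$.

If $M$ is maximally monotone, then so is $M^{-1}$, and by Minty's theorem \cite{Mi} the resolvent $J_M$ is single-valued, everywhere defined, and nonexpansive. By definition,
\begin{equation}\label{e:res}
p=J_Mz\quad\Leftrightarrow\quad z-p\in Mp.
\end{equation}
We need nothing else from monotone operator theory.

A strongly monotone self-adjoint linear operator $W\colon\H\to\H$ is bounded and invertible, and $W^{-1}$ has the same properties. The scalar product $\scal{x}{y}_W=\scal{x}{Wy}$ defines an equivalent norm $\|\cdot\|_W$. In particular, it gives the same weakly convergent sequences and the same square summable sequences as the original one.

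The next result is classical. We include the usual proof, so that no part of the argument is left to a reference.

\begin{prop}[Opial \cite{Op}]\label{p:opial}
Let $T$ be a nonexpansive operator from a real Hilbert space to itself, with $\fix T\ne\varnothing$. If $w_{n+1}=Tw_n$ for every $n\in\N$ and $\|w_{n+1}-w_n\|\to0$, then $(w_n)_{n\in\N}$ converges weakly to a point of $\fix T$.
\end{prop}

\begin{proof}
For every $w\in\fix T$, the sequence $(\|w_n-w\|)_{n\in\N}$ is nonincreasing, hence convergent. Thus $(w_n)_{n\in\N}$ is bounded, and it suffices to show that its weak sequential cluster points are fixed by $T$ and coincide. If $w_{k_n}\weak w$, then $\|w_n-Tw\|\le\|w_n-w_{n+1}\|+\|w_n-w\|$ gives
\[
\|w-Tw\|^2=\lim_{n\to\infty}\big(\|w_{k_n}-Tw\|^2-\|w_{k_n}-w\|^2\big)\le0,
\]
so $w\in\fix T$. If $w'$ is also a cluster point, then
$2\scal{w_n}{w-w'}=\|w_n-w'\|^2-\|w_n-w\|^2+\|w\|^2-\|w'\|^2$
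converges. Hence $\scal{w}{w-w'}=\scal{w'}{w-w'}$, that is, $w=w'$.
\end{proof}

\section{Convergence of Algorithm~\ref{alg}}\label{s:main}
We first absorb the preconditioners into the scalar products. By \eqref{e:res}, for $v$ and $y$ in $\G$,
\[
v=\Sigma(\id-J_{\Sigma^{-1}B})y
\quad\Leftrightarrow\quad v\in B(y-\Sigma^{-1}v)
\quad\Leftrightarrow\quad v=J_{\Sigma B^{-1}}(\Sigma y),
\]
so the first line of \eqref{e:SDR} is
\begin{equation}\label{e:v}
v_n=J_{\Sigma B^{-1}}(u_n+\Sigma Lx_n).
\end{equation}
Equip $\H$ with $\scal{\cdot}{\cdot}_{\varUpsilon^{-1}}$ and $\G$ with $\scal{\cdot}{\cdot}_{\Sigma^{-1}}$. Since $\scal{x}{\varUpsilon a}_{\varUpsilon^{-1}}=\scal{x}{a}$ and $\scal{u}{\Sigma b}_{\Sigma^{-1}}=\scal{u}{b}$, in these spaces $\varUpsilon A$ and $\Sigma B^{-1}$ are maximally monotone and the adjoint of $\Sigma L$ is $\varUpsilon L^*$. Moreover, $\|x\|^2_{\varUpsilon^{-1}}-\|\Sigma Lx\|^2_{\Sigma^{-1}}=\scal{x}{Ux}\ge0$. Renaming $(\varUpsilon A,\Sigma B^{-1},\Sigma L)$ as $(A,B^{-1},L)$ changes neither $\ZZ$ nor the iterates, and reduces us to the case
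\begin{equation}\label{e:normal}
\varUpsilon=\id,\qquad\Sigma=\id,\qquad\|L\|\le1,\qquad U=\id-L^*L.
\end{equation}

\begin{prop}\label{p:T}
Assume \eqref{e:normal} and define $\TT\colon\H\oplus\G\to\H\oplus\G\colon(x,u)\mapsto(x_+,u_+)$ by
\begin{equation}\label{e:T}
v=J_{B^{-1}}(u+Lx),\qquad x_+=J_A(x-L^*v),\qquad u_+=v+L(x_+-x).
\end{equation}
\begin{enumerate}
\item\label{p:T1} $\fix\TT=\ZZ$.
\item\label{p:T2} $\TT$ is nonexpansive. More precisely, apply \eqref{e:T} to any two points $(x,u)$ and $(x',u')$, and write $\delta x=x-x'$, $\delta v=v-v'$, and so on. Then
\begin{equation}\label{e:key}
\|\delta x_+\|^2+\|\delta u_+\|^2+\|U(\delta x_+-\delta x)\|^2+\|\delta v-\delta u\|^2\le\|\delta x\|^2+\|\delta u\|^2.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\eqref{p:T1}: The point $(x,u)$ is fixed if and only if $x_+=x$ and $v=u$, that is, $x=J_A(x-L^*u)$ and $u=J_{B^{-1}}(u+Lx)$. By \eqref{e:res}, this means $(x,u)\in\ZZ$.

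\eqref{p:T2}: By \eqref{e:res} and \eqref{e:T},
\[
x-x_+-L^*v\in Ax_+\qquad\text{and}\qquad u-u_++Lx_+=u+Lx-v\in B^{-1}v,
\]
and likewise for the second point. Add the monotonicity inequalities of $A$ and $B^{-1}$; the terms containing $L$ cancel. Setting $d=\delta x_+-\delta x$, so that $\delta u_+-\delta v=Ld$, we obtain
\begin{align*}
0&\le2\scal{\delta x_+}{\delta x-\delta x_+}+2\scal{\delta v}{\delta u-\delta u_+}\\
&=\big(\|\delta x\|^2-\|\delta x_+\|^2-\|d\|^2\big)+\big(\|\delta u\|^2-\|\delta u_+\|^2-\|\delta v-\delta u\|^2+\|Ld\|^2\big).
\end{align*}
This gives \eqref{e:key}, because $\|Ud\|^2=\|d\|^2-2\|Ld\|^2+\|L^*Ld\|^2\le\|d\|^2-\|Ld\|^2$.
\end{proof}

\begin{rem}\label{r:T}
The following examples are not used in the proof, but they explain its form.
\begin{enumerate}
\item If $A^{-1}$ and $B$ are the zero maps, then $\TT(x,u)=(0,-Lx)$. Nonexpansiveness can therefore fail as soon as $\|L\|>1$. For $L=\id$ and $x\neq0$, $\TT$ moves $(x,0)$ without bringing it closer to the fixed point $(0,0)$. Hence $\TT$ need not be averaged, and the decay of the increments needs a separate argument, namely \eqref{e:z} below.
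\item The variables of \cite{BR} matter. If $A$ and $B^{-1}$ are the zero maps and $L=\varUpsilon=\Sigma=\id$, one step of \eqref{e:PDS} fixes $(0,0)$ and sends $(p,0)$ to $(p,p)$. Thus the PDS operator need not be nonexpansive in $\H\oplus\G$.
\end{enumerate}
\end{rem}

We now prove \cite[Theorem~3.3]{BR}.

\begin{teo}\label{t:main}
Every sequence $((x_n,u_n))_{n\in\N}$ generated by Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item\label{t:1} $\sum_{n\in\N}\|x_{n+1}-x_n\|^2<+\infty$ and $\sum_{n\in\N}\|u_{n+1}-u_n\|^2<+\infty$.
\item\label{t:2} $(x_n,u_n)\weak(\hat x,\hat u)$ in $\H\oplus\G$ for some $(\hat x,\hat u)\in\ZZ$.
\end{enumerate}
\end{teo}

\begin{proof}
Both assertions are unaffected by passing to equivalent norms, so we may assume \eqref{e:normal}. Then $w_n=(x_n,u_n)$ satisfies $w_{n+1}=\TT w_n$.

\eqref{t:1}: Apply \eqref{e:key} to $w_n$ and a point $w\in\ZZ$. At $w$ we have $x_+=x$ and $v=u$, so
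\[
\|U(x_{n+1}-x_n)\|^2+\|v_n-u_n\|^2\le\|w_n-w\|^2-\|w_{n+1}-w\|^2.
\]
Hence $(U(x_{n+1}-x_n))_{n\in\N}$ and $(v_n-u_n)_{n\in\N}$ are square summable. From $z_n=x_n-L^*v_n$ and $v_n=u_{n+1}-L(x_{n+1}-x_n)$ we get
\begin{equation}\label{e:z}
z_{n+1}-z_n=U(x_{n+1}-x_n)-L^*(v_{n+1}-u_{n+1}),
\end{equation}
so $(z_{n+1}-z_n)_{n\in\N}$ is square summable as well. The assertion follows, since $x_{n+1}=J_Az_n$ gives $\|x_{n+2}-x_{n+1}\|\le\|z_{n+1}-z_n\|$, and $u_{n+1}-u_n=(v_n-u_n)+L(x_{n+1}-x_n)$.

\eqref{t:2}: By Proposition~\ref{p:T}, $\TT$ is nonexpansive and $\fix\TT=\ZZ\neq\varnothing$. By \eqref{t:1}, $\|w_{n+1}-w_n\|\to0$. Proposition~\ref{p:opial} completes the proof.
\end{proof}

\begin{rem}\label{r:comp}
We compare this argument with the earlier ones.
\begin{enumerate}
\item In \cite{BR}, assertion \eqref{t:1} comes from a chain of estimates for $\scal{u_{n+1}-u_n}{L(x_{n+1}-x_n)}$ over three consecutive iterates, which adds the term $\scal{x_n-x_{n-1}}{U(x_n-x_{n-1})}$ to the Lyapunov function. Here identity \eqref{e:z} replaces both the chain and the added term. For DRS, where $U=0$, this identity and its use appear in \cite[(8)--(9)]{Sv19}.

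\item To obtain Theorem~\ref{t:main} along the lines of \cite[Theorem~2.9 and Corollary~2.10]{BCLN}, one passes to the variables of \eqref{e:PDS} and proves a Fej\'er inequality in the seminorm of $\bm V$. This step is comparable to Proposition~\ref{p:T}. One then needs a Lipschitz estimate for $(\bm V+\bm M)^{-1}$ to control the iterates in norm, the maximality of $\bm M$ and the weak-strong closedness of its graph to identify cluster points, a seminorm version of Opial's argument, and a return to the variable $u_n$. Here these steps are replaced by \eqref{e:z} and the unmodified Proposition~\ref{p:opial}. On the other hand, the framework of \cite{BCLN} covers over-relaxation and other splittings, which ours does not.

\item Even for DRS, the proofs in \cite{Ba13,BM17,Sv11,Sv19} identify cluster points by an argument for passing to the weak limit in two operators at once. For general $L$, this role is played by the maximality of the sum $\bm M$ in \eqref{e:MV}, as in \cite{BCLN,BR} and, more recently, \cite{Up}. Our proof has no such step. Maximality is used only to make the two resolvents everywhere defined.

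\item Under \eqref{e:normal}, nonexpansiveness also shows that $(\|w_{n+1}-w_n\|)_{n\in\N}$ is nonincreasing. Therefore $\frac n2\|w_{n+1}-w_n\|^2\le\sum_{k\ge n/2}\|w_{k+1}-w_k\|^2\to0$, and the increments are $o(1/\sqrt n)$. A sublinear rate for the residuals of SDR was obtained earlier in \cite{WCC}.
\end{enumerate}
\end{rem}

Since the proof uses no convergence result for PDS or DRS, it also gives short proofs of the following known facts.

\begin{cor}
Consider Problem~\ref{prob}.
\begin{enumerate}
\item\label{c:1} {\rm(\cite[Remark~3.4(4)]{BR})} If $\varUpsilon$ and $\Sigma$ are as in Algorithm~\ref{alg}, every sequence $((p_n,q_n))_{n\in\N}$ satisfying \eqref{e:PDS} converges weakly to a point of $\ZZ$.
\item\label{c:2} {\rm(Svaiter \cite{Sv11})} If $\G=\H$, $L=\id$, and $(s_n)_{n\in\N}$ satisfies \eqref{e:DRS}, then $(J_{\tau A}s_n)_{n\in\N}$ converges weakly to a zero of $A+B$.
\end{enumerate}
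\end{cor}

\begin{proof}
\eqref{c:1}: By \eqref{e:v}, the points $x_n=p_{n+1}$ and $u_n=q_n+\Sigma L(p_{n+1}-p_n)$ satisfy \eqref{e:SDR} with $v_n=q_{n+1}$. Theorem~\ref{t:main} gives $(\hat x,\hat u)\in\ZZ$ such that $p_{n+1}\weak\hat x$ and $q_{n+1}=u_{n+1}-\Sigma L(x_{n+1}-x_n)\weak\hat u$.

\eqref{c:2}: Take $\varUpsilon=\tau\id$ and $\Sigma=\tau^{-1}\id$, so that $U=0$. The points $x_n=J_{\tau A}s_n$ and $u_n=(x_n-s_n)/\tau$ satisfy \eqref{e:SDR} with $v_n=(x_n-s_{n+1})/\tau$ and $z_n=s_{n+1}$. By Theorem~\ref{t:main}, $(x_n,u_n)\weak(\hat x,\hat u)$ with $-\hat u\in A\hat x$ and $\hat u\in B\hat x$.
\end{proof}

\medskip
\noindent{\small Numbered statements and equations of \cite{BM17,BCLN,BR,Sv19} are quoted from the arXiv versions.}

\end{document}
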